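\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vA}{\mathsf{A}_N}
\newcommand{\vS}{\mathsf{S}_N}
\newcommand{\vF}{\mathsf{F}_N}
\newcommand{\Lin}{\operatorname{span}}

\title{Random Fixed-Step Methods Are Minimax Optimal for High-Dimensional Smooth Quasar-Convex Problems with Inexact Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Fixed Steps and Subspace Optimization}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Subspace methods such as SESOP accelerate on smooth quasar-convex functions with an inexact gradient, but they solve an auxiliary problem at every step. We prove that these problems bring no gain in the dimension-free worst case. Suppose that the parameters of the class are known and that the gradient error, of norm at most $\delta>0$, is chosen adversarially from the past queries. For every number of gradient calls, the minimax expected error over all randomized methods, even with exact minimization over subspaces of $\R^n$ of total dimension $o(n)$, equals the minimax error over methods that draw all their step coefficients in advance. The error may be the function residual or the squared gradient norm. The equality is exact, and its proof is non-constructive. It also holds for smooth convex functions and, for methods with bounded queries, for strongly convex, Polyak--{\L}ojasiewicz and general smooth functions. As applications, we remove the subproblems from SESOP and show that on quasar-convex functions no such method brings the gradient norm to the noise level at an accelerated rate.
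\end{abstract}

\section*{Introduction}

Some first-order methods choose each step by minimizing the objective over a subspace. Others combine the past gradients with prescribed coefficients. We compare the two approaches for an $L$-smooth function $f$, that is,
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\quad\forall x,y\in\R^n,$$
when the $k$-th call of the oracle returns a vector $g_k$ with
\begin{equation}\label{noise}
\|g_k-\nabla f(x_k)\|\le\delta .
\end{equation}

Kuruzov and Stonyakin \cite{KS21}, continuing \cite{GGK}, analyzed the Sequential Subspace Optimization method (SESOP) \cite{NZ} in this model. For a $\gamma$-quasar-convex function with a minimizer at distance $R$, they bounded the residual after $N$ steps by $8LR^2/(\gamma^2N^2)$ plus a multiple of $\delta$ that does not grow with $N$. Each step minimizes $f$ over a three-dimensional subspace. This subproblem may be non-convex, and solving it exactly takes more information than \eqref{noise} provides. Its cost is estimated in \cite{KS24} under the assumption that it is convex. This leads to the question studied here: how much can exact subspace optimization add to an inexact gradient?

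We show that in the dimension-free worst case it adds nothing, provided that the coefficients may be random. For $\delta>0$, the guarantee of any method on the smooth convex or quasar-convex class is matched, to any precision, by a recursion
\begin{equation}\label{fixed}
x_0=0,\qquad x_k=\sum_{i<k}h_{ki}\,g_i,\quad k=1,\dots,N,
\end{equation}
whose matrix $H=(h_{ki})$ is drawn before the first call. The competing method may be adaptive and randomized, may leave the span of the gradients, and may know $f$ exactly on an adaptively chosen subspace of dimension $o(n)$.

Several special cases of this phenomenon are known. On quadratics, Chebyshev-type methods match conjugate gradients in the worst case \cite{Nem92}. For the residual of smooth convex functions with exact gradients, a fixed-step method is exactly optimal \cite{Drori,KF}. The closest general result is the subspace-search elimination procedure of Drori and Taylor \cite{DT}. It starts from minimization over the span of all gradients on a convex class and turns a semidefinite certificate of its rate into deterministic fixed steps. For other criteria, exact optimality is in some cases known only within the fixed-step family \cite{GJP}. On quasar-convex functions, the subproblem was replaced by a binary search in \cite{HSS} and by the random clock of \cite{Even} in \cite{WW}; biased gradients are treated in this way in \cite{KAADG}. Those works construct particular methods. Our theorem compares with all methods at once and needs neither a certificate nor knowledge of the optimal rate. In exchange, it does not give the distribution of $H$ explicitly.

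The proof starts from the minimax principle, used as by Yao \cite{Yao}. The main observation is that a random choice among several problems can be replaced by one problem, their weighted direct sum, on which \eqref{fixed} acts block by block. Tuning the coefficients to this one problem is the same as tuning them to the distribution.

There are three main sections. Section \ref{s1} proves the equality of the minimax errors (Theorem \ref{main}) and its counterpart for exact gradients (Theorem \ref{exact}). Section \ref{s2} shows that the subproblem of SESOP can be replaced by a random draw of three numbers (Theorem \ref{sesop}). Section \ref{s3} finds, up to constants, the optimal gradient norm on the quasar-convex class for $0<\delta\le\gamma LR$ and $N^2\ge LR/(\gamma\delta)$ (Theorem \ref{grad}).

We now fix the terminology. All functions are normalized by $\inf f=0$. The quality of a point is measured by
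$$\ell_f(x)=a f(x)+b\|\nabla f(x)\|^2$$
with fixed $a,b\ge0$. For $\gamma\in(0,1]$, a function $f$ is \emph{$\gamma$-quasar-convex} with respect to a minimizer $x^*$ if $\langle\nabla f(x),x-x^*\rangle\ge\gamma f(x)$ for all $x$ (see \cite{HMR,HSS}).

\begin{definition}\label{reg}
Let $\K$ be a non-empty class of $L$-smooth functions on Euclidean spaces of arbitrary finite dimension, with $f(0)\le\Delta$ for a common constant $\Delta$. We call $\K$ \emph{regular} if it is closed under orthogonal changes of variables and under the following operations:
\begin{itemize}
\item[(i)] direct sums $(x^1,\dots,x^r)\mapsto\sum_j t_j^2f_j(x^j/t_j)$, where $t_j>0$ and $\sum_jt_j^2\le1$;
\item[(ii)] padding $(x,z)\mapsto f(x)+\frac L2\|z\|^2$.
\end{itemize}
\end{definition}

The following classes of $L$-smooth functions are regular, because their defining inequalities add over the blocks:
\begin{itemize}
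\item[(a)] $\gamma$-quasar-convex functions with $\|x^*\|\le R$;
\item[(b)] convex functions with $\|x^*\|\le R$;
\item[(c)] $\mu$-strongly convex functions with $\|x^*\|\le R$, where $\mu\le L$;
\item[(d)] functions with $f(0)\le\Delta$, with or without the Polyak--{\L}ojasiewicz condition $\|\nabla f\|^2\ge2\mu f$, where $\mu\le L$.
\end{itemize}

A \emph{$\delta$-instance} is a function $f\in\K$ together with an oracle, that is, a rule that assigns to each sequence of queries $x_0,\dots,x_k$ an answer $g_k$ satisfying \eqref{noise}. A fixed map $g(x)$, as in \cite{KS21}, is a special case. A \emph{span sequence} of an instance is a sequence with $x_0=0$ and $x_k\in\Lin(g_0,\dots,g_{k-1})$ for $k\le N$. A \emph{random fixed-step method} draws $H$ from a finitely supported distribution, the same in all dimensions, and returns the point $x_N$ of \eqref{fixed}.

\begin{definition}\label{gen}
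A \emph{general method} is a measurable randomized algorithm, given for each dimension $n$, that calls the oracle at arbitrary points $x_0,\dots,x_{N-1}$ and returns an arbitrary point $x_N$. During its work it may choose up to $m(n)=o(n)$ additional vectors. At every moment it knows the exact restriction of $f$ to the span of all its queries, answers and additional vectors. The method is \emph{bounded} if $\|x_k\|\le D$ for all $k\le N$, with $D$ independent of $n$ and of the instance.
\end{definition}

This definition covers exact function values, exact line searches and the subproblems of SESOP. Some restriction on $m$ is necessary, since $n$ additional vectors reveal the whole function.

\section{Subspace Optimization and Random Fixed Steps}\label{s1}

Fix a regular class $\K$ and $N\ge1$. We compare three quantities, in which the supremum runs over the $\delta$-instances of all dimensions:
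\begin{align*}
\vF(\delta)&=\inf_{\text{random fixed-step methods}}\ \sup\ \E\,\ell_f(x_N),\\
\vA(\delta)&=\inf_{\text{bounded general methods}}\ \sup\ \E\,\ell_f(x_N),\\
\vS(\delta)&=\inf_{D>0}\ \sup\ \inf\bigl\{\ell_f(x_N):\ (x_k)\text{ is a span sequence},\ \max_k\|x_k\|\le D\bigr\}.
\end{align*}
In $\vF$ the coefficients are chosen with no information about the instance. In $\vS$ they are chosen with complete knowledge of the function and of the oracle.

Every $f\in\K$ satisfies $\|\nabla f(x)\|\le\sqrt{2L\Delta}+L\|x\|$. We will use two consequences. On each ball centered at $0$, the function $\ell_f$ has a Lipschitz constant that does not depend on $f$. Also, if the entries of $H$ are bounded, then the points and the answers in \eqref{fixed} are bounded uniformly over the $\delta$-instances.

For an instance $I$, let $\ell(I,H)$ be the value $\ell_f(x_N)$ produced by \eqref{fixed}.

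\begin{lemma}\label{sum}
Let $\cH$ be a finite non-empty set of matrices and let $\delta\ge0$. Then
\begin{equation}\label{minimax}
\min_q\ \sup_I\ \sum_{H\in\cH}q_H\,\ell(I,H)=\sup_I\ \min_{H\in\cH}\ell(I,H),
\end{equation}
where $q$ runs over the distributions on $\cH$ and $I$ over the $\delta$-instances. Moreover,
\begin{equation}\label{scale}
\vF(t\delta)\ge t^2\,\vF(\delta)\qquad\text{for }0<t\le1.
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta$-instances $I_j$ with functions $f_j$, and let $f$ be their direct sum with weights $t_j$. The $j$-th block of $\nabla f(x)$ is $t_j\nabla f_j(x^j/t_j)$. Define an oracle for $f$ as follows. It passes the queries $x^j_0/t_j,\dots,x^j_k/t_j$ to the $j$-th oracle, receives $g^j_k$, and returns the vector with blocks $t_jg^j_k$. Its squared error is at most $\delta^2\sum_jt_j^2$. Call the resulting instance $I$.

The coefficients in \eqref{fixed} are scalars. By induction on $k$, the $j$-th block of the $k$-th iterate on $I$ is therefore $t_j$ times the $k$-th iterate on $I_j$. It follows that
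\begin{equation}\label{add}
\ell(I,H)=\sum_jt_j^2\,\ell(I_j,H)\qquad\text{for every }H.
\end{equation}
A sum with one term gives \eqref{scale}. Sums with $\sum_j t_j^2=1$ show that the bounded set
$$C=\{(\ell(I,H))_{H\in\cH}:\ I\text{ is a $\delta$-instance}\}\subset\R^{\cH}$$
is convex. Now \eqref{minimax} is the minimax theorem for the bilinear form $\langle q,c\rangle$ on the product of the simplex and the closure of $C$. \qed
\end{proof}

Thus one instance is hard for all matrices of a given finite set. We need an instance that is hard for all bounded span sequences. The obstacle is that nearly dependent gradients allow arbitrarily large coefficients. We remove it by spending a small part of the error on making the answers linearly independent.

\begin{lemma}\label{tags}
Let $0\le\delta_0<\delta_1$ and $D,\varepsilon>0$. There is a $\delta_1$-instance on which every span sequence contained in the ball of radius $D$ has final error at least $\vF(\delta_0)-\varepsilon$.
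\end{lemma}

\begin{proof}
We first choose the constants. Put $\eta=(\delta_1-\delta_0)/2$. Consider triangular linear systems of order at most $N$ whose diagonal entries equal $\eta$, whose other entries are at most $LD$ in absolute value, and whose right-hand sides have norm at most $D$. By back substitution, the entries of their solutions are bounded by some $M=M(N,L,D,\eta)$.

Let $\Gamma$ bound $\|g_k\|$ in \eqref{fixed} for all $\delta_0$-instances and all $H$ with entries in $[-M-1,M+1]$. Let $\Lambda>0$ be a common Lipschitz constant of the functions $\ell_f$ on the ball of radius $D+1$. Choose $s\in(0,1]$ with
\begin{equation}\label{mesh}
Ns\Gamma\le\min\{1,\ \eta/L,\ \varepsilon/(2\Lambda)\}.
\end{equation}
Let $\cH$ consist of all matrices with entries in $s\mathbb Z\cap[-M-1,M+1]$. The left side of \eqref{minimax} is at least $\vF(\delta_0)$. Hence there is a $\delta_0$-instance $I$, with a function $f$, such that
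\begin{equation}\label{hard}
\ell(I,H)\ge\vF(\delta_0)-\varepsilon/2\qquad\text{for all }H\in\cH.
\end{equation}

Let $\hat f(y,z)=f(y)+\frac L2\|z\|^2$, where $z\in\R^N$, and let $e_0,\dots,e_{N-1}$ be the standard basis of $\R^N$. We define an oracle for $\hat f$ recursively. As long as the queries $w_k=(y_k,z_k)$ form a span sequence in the ball of radius $D$, its answers have the form
$$\hat g_k=(g_k,\ Lz_k+\eta e_k).$$
After any other history it returns the exact gradient.

To define $g_k$, write $w_k=\sum_{i<k}c_{ki}\hat g_i$. By induction, $z_i\in\Lin(e_0,\dots,e_{i-1})$. Therefore
$$z_k=\sum_{i<k}c_{ki}(Lz_i+\eta e_i)$$
is a triangular system of the kind considered above. The numbers $c_{ki}$ are thus unique, and $|c_{ki}|\le M$. Round them down to $h_{ki}\in s\mathbb Z$ and put $x_k=\sum_{i<k}h_{ki}g_i$. Let $g_k$ be the answer of $I$ to the queries $x_0,\dots,x_k$. We apply the same rounding to the last point $w_N$.

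The points $x_k$ are the iterates \eqref{fixed} on $I$ for a matrix $H\in\cH$, and $\|x_k-y_k\|\le Ns\Gamma$. By \eqref{mesh},
$$\|\hat g_k-\nabla\hat f(w_k)\|\le\delta_0+L\|x_k-y_k\|+\eta\le\delta_1,$$
so we have a $\delta_1$-instance. Finally, \eqref{mesh} and \eqref{hard} give
$$\ell_{\hat f}(w_N)\ge\ell_f(y_N)\ge\ell_f(x_N)-\varepsilon/2\ge\vF(\delta_0)-\varepsilon,$$
as required. \qed
\end{proof}

The next lemma passes from span sequences to general methods. It uses a random rotation, as in \cite{CDHS,WS}, but requires no chain structure of the function.

\begin{lemma}\label{rot}
Let $\delta_1<\delta$. Suppose that on some $\delta_1$-instance every span sequence contained in the ball of radius $D$ has final error at least $v$. Then every general method bounded by $D$ has worst-case expected error at least $v$ on $\delta$-instances.
\end{lemma}

\begin{proof}
Let the function $f$ of the given instance be defined on $\R^p$. Regard $\R^p$ as a subspace of $\R^n$ with orthogonal projector $\Pi$, and put
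$$\hat f(u)=f(\Pi u)+\tfrac L2\|u-\Pi u\|^2,\qquad f_Q(x)=\hat f(Q^\top x),$$
where $Q$ is a uniformly distributed orthogonal matrix. Then $f_Q\in\K$.

For a query $x_k$, let $u_k=Q^\top x_k$, and let $y_k$ be the projection of $u_k$ onto $W_k=\Lin(g_0,\dots,g_{k-1})\subset\R^p$. Let $g_k$ be the answer of the given oracle to $y_0,\dots,y_k$. Define $u_N$ and $y_N$ from the output in the same way. Then $(y_k)$ is a span sequence in the ball of radius $D$, so $\ell_f(y_N)\ge v$. The oracle for $f_Q$ returns
\begin{equation}\label{answer}
Q\bigl(g_k+L(u_k-y_k)\bigr)
\end{equation}
if this vector satisfies \eqref{noise}, and the exact gradient otherwise. The error of \eqref{answer} is at most
\begin{equation}\label{leak}
\delta_1+2L\|\Pi u_k-y_k\|.
\end{equation}

We follow the process up to the first rejection of \eqref{answer}, revealing $Q$ gradually. When the method chooses a vector $x$ (a query, an additional vector or the output), we reveal $Q^\top x$. When $g_k$ is produced, we reveal $Qg_k$. At each moment $Q$ is then known on a subspace $X$. The subspace $QX$ contains all chosen vectors and all answers \eqref{answer}. So the revealed data determine everything that the method has seen, including the restriction of $f_Q$.

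Conditionally on these data and on the random seed of the method, the restriction of $Q$ to $X^\perp$ is a uniformly distributed isometry onto $(QX)^\perp$. This standard fact follows by induction from the invariance of the Haar measure. Consequently, a chosen vector outside $QX$ enlarges $X$ by a uniformly random direction in $X^\perp$. We may generate this direction by projecting a new standard Gaussian vector onto $X^\perp$.

At most $m'=m(n)+N+1$ Gaussian vectors are needed, and we draw them in advance. Their span $\Xi$ is a uniformly random subspace of dimension $m'$, and $u_k\in W_k+\Xi$. Let $\theta$ be the operator norm of $\Pi$ restricted to $\Xi$. Bounding it by the Frobenius norm gives $\E\theta^2\le pm'/n\to0$.

Write $u_k=w+\xi$ with $w\in W_k$ and $\xi\in\Xi$. Since $y_k$ is also the projection of $\Pi u_k$ onto $W_k$,
$$\|\Pi u_k-y_k\|\le\|\Pi\xi\|\le\theta\|\xi\|,\qquad D\ge\|\xi-\Pi\xi\|\ge\sqrt{1-\theta^2}\,\|\xi\|.$$
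Fix $\zeta>0$ with $2L\zeta\le\delta-\delta_1$. With probability tending to one as $n\to\infty$, we have $D\theta\le\zeta\sqrt{1-\theta^2}$. On this event, \eqref{leak} and induction on $k$ show that no answer is rejected, and
$$\ell_{f_Q}(x_N)\ge\ell_f(\Pi u_N)\ge v-\Lambda\zeta,$$
where $\Lambda$ is a Lipschitz constant of $\ell_f$ on the ball of radius $D$. The error is always non-negative. Averaging over $Q$, letting $n\to\infty$ and then $\zeta\to0$ proves the claim. \qed
\end{proof}

These three lemmas yield the main result.

\begin{theorem}\label{main}
For every regular class $\K$, every $N\ge1$ and every $\delta>0$,
$$\vF(\delta)=\vS(\delta)=\vA(\delta).$$
For the quasar-convex class (a) and the convex class (b), the value $\vA(\delta)$ does not change if unbounded general methods are admitted.
\end{theorem}

\begin{proof}
A random fixed-step method is a bounded general method, so $\vA\le\vF$. On each instance, some matrix in its support does at least as well as the average, and the corresponding span sequences are uniformly bounded. Hence $\vS\le\vF$.

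Conversely, let $0<t<1$, $\delta_0=t\delta$ and $\delta_0<\delta_1<\delta$. Lemma \ref{tags} holds for all $D$ and $\varepsilon$, so $\vS(\delta)\ge\vF(t\delta)$. Together with Lemma \ref{rot}, it also gives $\vA(\delta)\ge\vF(t\delta)$. It remains to apply \eqref{scale} and let $t\to1$. The last assertion is Lemma \ref{cut} in Appendix \ref{appA}. \qed
\end{proof}

For exact gradients the result takes the following form. Its proof is given in Appendix \ref{appB}.

\begin{theorem}\label{exact}
\begin{itemize}
\item[(i)] For every regular class, $\vF(0)=\lim_{\delta\downarrow0}\vA(\delta)$.
\item[(ii)] For each of the classes (a), (b), (c) and each $N$, there is a function $f$ on a Hilbert space that satisfies the conditions defining the class and for which
$$\inf\ell_f(x_N)=\vF(0).$$
Here the infimum is over all span sequences with exact gradients, with no bound on their norms.
\end{itemize}
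\end{theorem}

By part (i), a bounded general method can beat random fixed steps at $\delta=0$ only if its worst-case error is discontinuous at $\delta=0$. Part (ii) concerns the classical way of proving lower bounds, by one function that is hard for all span sequences \cite{Nesterov}. For these classes and criteria, such a function always exists, and its bound is matched by random fixed steps.

\begin{remark}
The left side of \eqref{minimax} is a convex problem in $q$. For $\delta=0$ and the classes (b) and (c), the right side is a semidefinite program by the interpolation theorem of \cite{THG}. As $\cH$ increases to the set of all rational matrices, these values decrease to $\vF(0)$.
\end{remark}

\begin{remark}
Closure under direct sums is essential. With exact gradients, one line search minimizes each function $\frac\lambda2\|x-x^*\|^2$, $0<\lambda\le L$. By \eqref{add}, the worst-case residual of a random fixed-step method on these functions is the same as on all $L$-smooth convex quadratics. For $\|x^*\|\le R$, it is therefore $\Omega(LR^2/N^2)$ \cite{Nesterov}.
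\end{remark}

\section{The SESOP Method without Auxiliary Subproblems}\label{s2}

The recursion \eqref{fixed} may store all past gradients. However, Lemma \ref{sum} applies to any finite family of matrices, so the structure of a given method can be kept. We show this for the method of \cite{KS21}.

Let $\omega_0=1$ and $\omega_k=\frac12+\sqrt{\frac14+\omega_{k-1}^2}$. Then $\omega_k^2-\omega_{k-1}^2=\omega_k$ and $\omega_k\ge\omega_{k-1}+\frac12$, so
\begin{equation}\label{weights}
W:=\sum_{k<N}\omega_k=\omega_{N-1}^2\ge\frac{(N+1)^2}4 .
\end{equation}
Algorithm \ref{alg} uses the same three directions as \cite{KS21}. Only the choice of the steps $\tau_k$ is different.

\begin{algorithm}
\caption{SESOP with random steps}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a distribution $q$ on $(\R^3)^N$.
\STATE Draw $(\tau_0,\dots,\tau_{N-1})\sim q$ and set $x_0=0$, $d_{-1}=0$.
\FOR{$k=0,\dots,N-1$}
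\STATE Obtain $g_k$ at $x_k$ and set $d_k=d_{k-1}+\omega_kg_k$.
\STATE $x_{k+1}=x_k+D_k\tau_k$, where $D_k$ has the columns $g_k,\ x_k,\ d_k$.
\ENDFOR
\RETURN $x_N$
\end{algorithmic}
\end{algorithm}

In this section $\K$ is the class (a), $f_k=f(x_k)$ and $G_k=\nabla f(x_k)$. We first show that finitely many steps suffice to imitate the subproblem.

\begin{lemma}\label{net}
For every $\xi\in(0,1]$ there is a finite set $\Theta\subset\R^3$ with the following property. On every $\delta$-instance one can choose $\tau_0,\dots,\tau_{N-1}\in\Theta$ so that, for all $k<N$,
\begin{gather}
f_{k+1}\le f_k-\frac1{2L}\max\{\|G_k\|^2-\delta^2,0\}+\xi,\label{desc}\\
\langle G_{k+1},x_{k+1}\rangle\le\xi,\qquad\langle G_{k+1},d_k\rangle\le\xi.\label{orth}
\end{gather}
\end{lemma}

\begin{proof}
Put $B=LR^2/2+N$. Choose $\sigma>0$ with $\sigma/L^2\le\xi/2$ and $2\sqrt{\sigma B}\le\xi/2$. Suppose that the steps before the $k$-th have been chosen. Then $f_k\le B$ by \eqref{desc}. Let $\tau$ minimize the coercive function $f(x_k+D_k\tau)+\sigma\|\tau\|^2$, and let $x'=x_k+D_k\tau$.

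Comparison with the zero step gives $f(x')\le f_k$ and $\|\tau\|\le\sqrt{B/\sigma}$. By smoothness,
\begin{equation}\label{gd}
f\Bigl(x_k-\frac{g_k}L\Bigr)\le f_k-\frac{\|G_k\|^2-\|g_k-G_k\|^2}{2L}\le f_k-\frac{\|G_k\|^2-\delta^2}{2L}.
\end{equation}
Comparison with the step $(-1/L,0,0)$ now shows that $x'$ satisfies \eqref{desc} with $\xi/2$ in place of $\xi$.

The optimality condition is $D_k^\top\nabla f(x')=-2\sigma\tau$, and this vector has norm at most $\xi/2$. Moreover,
$$\langle\nabla f(x'),x'\rangle=\langle\nabla f(x'),x_k\rangle-2\sigma\|\tau\|^2.$$
So $x'$ also satisfies \eqref{orth} with $\xi/2$.

When all steps lie in the ball of radius $\sqrt{B/\sigma}$, the vectors $x_k,g_k,d_k$ are bounded uniformly over the instances. The left sides of \eqref{desc} and \eqref{orth} are then uniformly Lipschitz in $\tau_k$. We take for $\Theta$ a sufficiently fine finite net of this ball, and for $\tau_k$ its point nearest to $\tau$. \qed
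\end{proof}

\begin{theorem}\label{sesop}
Let $L,R>0$, $\gamma\in(0,1]$, $\delta\ge0$ and $N\ge1$. There is a finitely supported distribution $q$, depending only on these parameters, such that on every $\delta$-instance of the class (a) Algorithm \ref{alg} satisfies
\begin{equation}\label{rate}
\E f(x_N)\le\frac{2LR^2}{\gamma^2N^2}+\frac{3R\delta}\gamma .
\end{equation}
\end{theorem}

\begin{proof}
Take the steps from Lemma \ref{net}. We estimate $f_N$ along the lines of \cite{GGK,KS21}. Sums run over $0\le k<N$, and $o(1)$ denotes terms that tend to zero with $\xi$ uniformly over the instances.

By \eqref{noise} and \eqref{orth},
$$\|d_k\|\le\bigl(\|d_{k-1}\|^2+\omega_k^2\|G_k\|^2+2\omega_k\xi\bigr)^{1/2}+\omega_k\delta .$$
Since $\sqrt{(u+v)^2+w}\le\sqrt{u^2+w}+v$ for $u,v,w\ge0$, induction gives
$$\|d_{N-1}\|\le\Bigl(\sum\omega_k^2\|G_k\|^2\Bigr)^{1/2}+W\delta+o(1).$$
Put $Z=\sum\omega_k^2(f_k-f_{k+1}+\xi)$. By \eqref{desc}, $Z\ge0$ and $\sum\omega_k^2\|G_k\|^2\le2LZ+W^2\delta^2$. Therefore
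$$\Bigl\|\sum\omega_kG_k\Bigr\|\le\|d_{N-1}\|+W\delta\le\sqrt{2LZ}+3W\delta+o(1).$$

Quasar-convexity and \eqref{orth} give $\gamma f_k\le\xi-\langle G_k,x^*\rangle$. Summation by parts gives $Z=\sum\omega_kf_k-Wf_N+o(1)$. Combining these relations, we obtain
$$Wf_N\le\frac R\gamma\sqrt{2LZ}-Z+\frac{3WR\delta}\gamma+o(1)\le\frac{LR^2}{2\gamma^2}+\frac{3WR\delta}\gamma+o(1).$$
By \eqref{weights}, for small enough $\xi$ the value $f_N$ does not exceed the right side of \eqref{rate}.

Each sequence in $\Theta^N$ defines a matrix in \eqref{fixed}. We have shown that on every instance one of these finitely many matrices meets the bound. Lemma \ref{sum} with $\ell_f=f$ provides the distribution $q$. \qed
\end{proof}

\begin{remark}
Explicit random schedules with rates of order $N^{-2}$ are known \cite{KAADG,WW}. Theorem \ref{sesop} shows that such a schedule already follows from the analysis of the subspace method. The original SESOP keeps one advantage: it does not need to know $L$, $R$, $\gamma$ or $\delta$.
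\end{remark}

\section{The Gradient Norm for Quasar-Convex Functions with Inexact Gradient}\label{s3}

By \eqref{rate}, about $\sqrt{LR/(\gamma\delta)}$ calls bring the residual to $O(R\delta/\gamma)$. The residual cannot be observed through \eqref{noise}, so stopping rules test the norm of the inexact gradient instead (see \cite{KS24}). We now show that this criterion needs quadratically more calls to reach its noise level. By Theorem \ref{main}, it is enough to prove the lower bound for span sequences.

\begin{theorem}\label{grad}
Let $\K$ be the class (a), let $\ell_f=\|\nabla f\|^2$, and let $0<\delta\le\gamma LR$. There is an absolute constant $c>0$ such that, for all $N\ge1$,
$$c\Bigl(\delta^2+\frac{LR\delta}{\gamma N}\Bigr)\le\vA(\delta)=\vF(\delta)\le\delta^2+\frac{12LR\delta}{\gamma N}+\frac{32L^2R^2}{\gamma^2N^3}.$$
The lower bound holds for unbounded general methods as well. The two bounds agree up to a constant factor when $N^2\ge LR/(\gamma\delta)$.
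\end{theorem}

In particular, for any fixed $C>1$, the number of calls needed to guarantee $\E\|\nabla f(x_N)\|^2\le C\delta^2$ in all dimensions is of order $LR/(\gamma\delta)$ as $\delta\to0$.

\begin{proof}
\emph{Upper bound.} As in the noiseless case \cite{Jin}, we follow an accelerated phase by gradient descent. Run Algorithm \ref{alg} for $N_1=\lceil N/2\rceil$ steps, continue with the steps $x_{k+1}=x_k-g_k/L$, and return a uniformly random point among $x_{N_1},\dots,x_N$. This is a random fixed-step method. Sum \eqref{gd} over $N_1\le k<N$ and use $\|G_N\|^2\le2Lf_N$. The expected squared gradient norm at the output is then at most
$$\delta^2+\frac{2L\,\E f(x_{N_1})}{N-N_1+1}\le\delta^2+\frac{4L}N\Bigl(\frac{8LR^2}{\gamma^2N^2}+\frac{3R\delta}\gamma\Bigr).$$

\emph{Lower bound.} We modify the non-convex chain of \cite{CDHS} and make it quasar-convex with one extra variable, which the error of the oracle hides.

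Fix smooth non-decreasing functions $\Psi,\Phi:\R\to[0,1]$ such that
\begin{itemize}
\item $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[\frac12,\infty)$;
\item $\Phi=0$ on $(-\infty,-2]$, $\Phi=1$ on $[1,\infty)$, and $\Phi'\ge\frac14$ on $[-1,\frac12]$.
\end{itemize}
Let $T=N+1$. For $y\in\R^T$, with the convention $y_0=1$, put
$$h(y)=\sum_{i=1}^T\bigl(1-\Psi(y_{i-1})\Phi(y_i)\bigr),\qquad p(y)=\frac12\sum_{i=1}^T\min\{y_i,0\}^2 .$$
Then $0\le h\le T$ and $h(\mathbf 1)=p(\mathbf 1)=0$, where $\mathbf 1=(1,\dots,1)$. Each derivative $\partial_ih$ is non-positive and vanishes when $y_i\ge1$. Hence $\langle\nabla h(y),y-\mathbf 1\rangle\ge0$.

For $r\ge\sqrt T$ define
$$u(y,t)=\chi(t)h(y)+p(y)+\varphi(t),\quad\chi(t)=1-\Psi(t/r),\quad\varphi(t)=\frac{4\gamma T}{r^2}(t-r)^2 .$$
This function is non-negative and vanishes at $w^*=(\mathbf 1,r)$. We have $\chi'(t)(t-r)\ge0$ and $\varphi'(t)(t-r)=2\varphi(t)$, and $p$ is convex. Therefore, at $w=(y,t)$,
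$$\langle\nabla u(w),w-w^*\rangle-\gamma u(w)\ge\varphi(t)-\gamma\chi(t)h(y)\ge0 .$$
The last inequality holds because $\chi=0$ for $t\ge r/2$, while $\varphi\ge\gamma T$ for $t\le r/2$. So $u$ is $\gamma$-quasar-convex.

The Hessian of $h$ is tridiagonal with bounded entries. Also $\|\nabla h\|=O(\sqrt T)$, $\chi'=O(1/r)$ and $\chi''=O(1/r^2)$. Since $r^2\ge T$, the function $u$ is $K$-smooth for an absolute constant $K\ge4$. Now set
$$s^2=\frac{R\delta}{4\gamma TL},\qquad r=\frac R{2s},\qquad f(x)=\frac{Ls^2}K\,u(x/s).$$
Then $r^2=T\gamma LR/\delta\ge T$ and $\|sw^*\|\le\sqrt2\,sr\le R$, so $f\in\K$.

On the hyperplane $t=0$, the derivative of $f$ in the last variable has absolute value
$$\frac{Ls}K\cdot\frac{8\gamma T}r=\frac{4\delta}K\le\delta .$$
Let the oracle replace this component by zero on the hyperplane and be exact elsewhere. Every span sequence then stays in the hyperplane. If $y_i=0$ for all $i>k$, then $\partial_ih=\partial_ip=0$ for all $i>k+1$. By induction, only the first $k$ coordinates of $x_k$ can be non-zero. In particular, $y_T=0$ at the point $x_N/s$.

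Let $i\ge1$ be the first index with $y_i<\frac12$ at that point. Then $\Psi(y_{i-1})=1$, and
$$-\partial_iu\ge\Phi'(y_i)+\max\{-y_i,0\}\ge\tfrac14 .$$
Consequently,
$$\vS(\delta)\ge\frac{L^2s^2}{16K^2}=\frac{LR\delta}{64K^2\gamma(N+1)} .$$
Also $\vS(\delta)\ge\delta^2$, as shown by the function $\frac L2(x-\delta/L)^2$ with an oracle that returns $0$ at the origin. Theorem \ref{main} completes the proof. \qed
\end{proof}

\section*{Conclusion}

We have obtained the following results.
\begin{itemize}
\item On smooth convex and quasar-convex functions with an adversarial gradient error $\delta>0$, random fixed steps have exactly the same dimension-free minimax error as general methods with exact subspace optimization. For bounded methods this holds on every regular class.
\item With exact gradients, the minimax error of random fixed steps on the classes (a)--(c) is the best error of span sequences on a single function in a Hilbert space.
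\item When the parameters of the class are known, SESOP keeps its accelerated rate in expectation, with no accumulation of the error, after its subproblems are replaced by random steps.
\item On quasar-convex functions in high dimension, reaching a gradient norm of order $\delta$ takes $\Theta(LR/(\gamma\delta))$ calls, with or without subspace optimization.
\end{itemize}

Our distributions come from an existence argument, and it remains to find efficient ways of computing them. We also do not know whether the equality of Theorem \ref{main} holds at $\delta=0$, or when only oracles without memory are allowed.

\appendix

\section{Technical Lemma for Theorem \ref{main}}\label{appA}

To deal with distant queries, we deform $f$ slowly into a known radial function.

\begin{lemma}\label{cut}
For the classes (a) and (b), every general method, bounded or not, has worst-case expected error at least $\vA(\delta)$.
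\end{lemma}

\begin{proof}
For the class (b) put $\gamma=1$. Fix $\eta\in(0,\frac14)$ and write
$$r=\|x\|,\qquad r_0=\frac{5R}{\gamma\eta},\qquad\kappa=\frac\eta{20},\qquad\rho(x)=\frac L2\max\{r-R,0\}^2 .$$
The function $\rho$ is convex and $L$-smooth, and it vanishes at $x^*$.

Choose a smooth radial function $\alpha$ with values in $[0,1-2\eta]$ such that $\alpha=1-2\eta$ for $r\le r_0$, $\alpha=0$ for $r\ge D$, and
$$\|\nabla\alpha\|\le\kappa/r,\qquad\|\nabla^2\alpha\|\le\kappa/r^2 .$$
A sufficiently slowly varying function of $\log r$ has these properties, with $D$ independent of the dimension. Put $\beta=1-\eta-\alpha\ge\eta$, and for $f\in\K$ define
$$\tilde f=\alpha f+\beta\rho,\qquad\text{so that}\quad\nabla\tilde f=\alpha\nabla f+\beta\nabla\rho+(f-\rho)\nabla\alpha .$$

\emph{The function $\tilde f$ belongs to $\K$.} It is non-negative and vanishes at $x^*$. Its gradient is locally Lipschitz, so smoothness and convexity can be checked on the Hessian almost everywhere. For $r\le r_0$ the weights are constant, and the required inequalities follow from those for $f$ and $\rho$. For $r\ge r_0\ge4R$ we have
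$$|f-\rho|\le Lr^2,\quad\|\nabla f-\nabla\rho\|\le2Lr,\quad\rho\ge\tfrac14Lr^2,\quad\nabla^2\rho\succeq\tfrac34L\cdot\mathrm{Id}.$$
Hence $\nabla^2\tilde f$ differs from $\alpha\nabla^2f+\beta\nabla^2\rho$ by at most $5\kappa L=\eta L/4$ in norm. It follows that $\tilde f$ is $L$-smooth, and that it is convex if $f$ is. Since $\langle\nabla\rho,x-x^*\rangle\ge2\rho$, in this region we also have
$$\langle\nabla\tilde f,x-x^*\rangle-\gamma\tilde f\ge\eta\rho-Lr^2\cdot\frac\kappa r(r+R)\ge\Bigl(\frac\eta4-\frac{5\kappa}4\Bigr)Lr^2\ge0 .$$

\emph{Comparison of the errors.} If $r>r_0$, then $\tilde f(x)\ge\eta Lr^2/4\ge f(0)$, and
$$\|\nabla\tilde f(x)\|\ge\frac{\gamma\tilde f(x)}{r+R}\ge\frac{\gamma\eta Lr}5\ge LR\ge\|\nabla f(0)\|.$$
Thus $\ell_f(0)\le\ell_{\tilde f}(x)$.

If $r\le r_0$, then $\tilde f\ge(1-2\eta)f$ and $\nabla\tilde f(x)=(1-2\eta)\nabla f(x)+\lambda x$ with $0\le\lambda\le\eta L$. Since $\langle\nabla f(x),x-x^*\rangle\ge0$,
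$$(1-2\eta)\|\nabla f(x)\|\le\|\nabla\tilde f(x)-\lambda x^*\|\le\|\nabla\tilde f(x)\|+\eta LR .$$
Let $x'=x$ if $r\le r_0$, and $x'=0$ otherwise. Using $(u+v)^2\le u^2/(1-\eta)+v^2/\eta$, we obtain in both cases
\begin{equation}\label{cmp}
\ell_f(x')\le(1-2\eta)^{-3}\bigl(\ell_{\tilde f}(x)+b\eta L^2R^2\bigr).
\end{equation}

\emph{Simulation.} Take a general method with worst-case expected error $v$. Given access to $f$, we run it on $\tilde f$. A query with $\|x_k\|\le D$ is passed to the oracle of $f$ and answered by the formula for $\nabla\tilde f$, with $g_k$ in place of $\nabla f(x_k)$. The error is at most $\alpha\delta\le\delta$. For a query with $\|x_k\|>D$, we call the oracle at $0$, take $x_k$ as an additional vector, and return the exact gradient $(1-\eta)\nabla\rho(x_k)$.

Each simulated answer lies in $\Lin(g_k,x_k)$, and the restrictions of $\tilde f$ are computed from those of $f$. Returning $x_N'$, we get a bounded general method with at most $m(n)+N$ additional vectors. By \eqref{cmp},
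$$\vA(\delta)\le(1-2\eta)^{-3}(v+b\eta L^2R^2).$$
It remains to let $\eta\to0$. \qed
\end{proof}

\section{Proof of Theorem \ref{exact}}\label{appB}

\begin{proof}
(i) Fix a random fixed-step method. By smoothness and induction on $k$, its iterates under any $\delta$-oracle lie within $O(\delta)$ of its iterates under the exact oracle, uniformly over $\K$. So its worst-case expected error is continuous at $\delta=0$. This gives $\limsup_{\delta\downarrow0}\vF(\delta)\le\vF(0)$. Since $\vF$ is non-decreasing, the claim follows from Theorem \ref{main}.

(ii) Let $\cH_1\subset\cH_2\subset\dots$ be finite sets whose union consists of all rational matrices. By Lemma \ref{sum}, there are functions $f_j\in\K$, defined on spaces $E_j$, on which every $H\in\cH_j$ has error at least $\vF(0)-1/j$ with exact gradients.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $E$ be the ultraproduct of the spaces $E_j$. This is the Hilbert space of bounded sequences $(x^j)$, $x^j\in E_j$, with the inner product $\lim_{\mathcal U}\langle x^j,y^j\rangle$, modulo sequences of norm zero. For $x=(x^j)$ put
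$$f(x)=\lim_{\mathcal U}f_j(x^j),\qquad G(x)=(\nabla f_j(x^j)),\qquad x^*=(x_j^*).$$
These objects are well defined, because $f_j$ and $\nabla f_j$ are uniformly bounded and uniformly Lipschitz on balls. Passing to the limit gives
$$|f(y)-f(x)-\langle G(x),y-x\rangle|\le\tfrac L2\|y-x\|^2,$$
so $G=\nabla f$. The inequalities defining the class pass to the limit in the same way.

The iterates \eqref{fixed} on $f$ are represented by the sequences of iterates on the functions $f_j$. Hence $\ell_f(x_N)\ge\vF(0)$ for every rational $H$, and by continuity for every real $H$. Each span sequence has the form \eqref{fixed} for some $H$, so the infimum is at least $\vF(0)$.

For the reverse inequality, take any random fixed-step method. Restrict $f$ to the span of $x^*$ and of the gradients at all points $x_0,\dots,x_N$ generated by the matrices in its support. This restriction is finite-dimensional, belongs to $\K$, and has the same iterates and errors as $f$. So some span sequence on $f$ has error at most the worst-case expected error of the method. Taking the infimum over the methods completes the proof. \qed
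\end{proof}

\end{document}
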